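# Frontier Estimation from Conditional Quantiles: Exact Minimax Rates When the Input Levels Are Chosen Sequentially

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the Farrell efficiency of a given unit can be estimated from the multivariate α-quantile scores of Daouia and Simar (2004). The scores are computed from $n$ independent firms, for all orders α and all output vectors, at $K$ input levels. Each level may depend on the scores already obtained. There are $p$ inputs and $q$ outputs, and $d=p+q$. Near the point of interest, the frontier is strictly monotone with Hölder smoothness $s>1$, and the density is positive with smoothness $s-1$. For $p\ge2$ the minimax rate is
$$\max\Big\{n^{-\frac{s}{s+d-1}},\ \min\big\{(nK)^{-\frac{s}{2s+d-2}},\ (nK^{2p})^{-\frac{s}{(p+1)s+q-1}}\big\}\Big\}.$$
For $p=1$ a logarithm enters, which we also determine. Sequential choice does not improve the rate until $K$ passes an explicit threshold. It then reaches the full-sample rate with the square root of the number of levels that a fixed design needs. The lower bound covers every sequential rule, including rules that evaluate the scores at observed firms.

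**Key words:** Efficiency; Conditional quantiles; Minimax lower bound; Sequential design; Chaining.

**JEL Classification:** C13, C14, D20.

## 1 Introduction and Basic Concepts

A technology is a set $\Psi\subset\mathbb R_+^{p+q}$ of feasible pairs of inputs $x$ and outputs $y$. It is free disposal if raising inputs or lowering outputs preserves feasibility. The output efficiency of a unit is
$$\lambda(x,y)=\sup\{\lambda\mid(x,\lambda y)\in\Psi\},$$
and it must be estimated from independent observations $(X_i,Y_i)\in\Psi$, $i=1,\dots,n$. We put $d=p+q$ and read vector inequalities componentwise.

Daouia and Simar (2004) compare a unit with the $N_x$ firms for which $X_i\le x$. Their score $\widehat\lambda_{\alpha,n}(x,y)$ is the empirical α-quantile of $\min_jY_i^j/y^j$ over these firms. Their Theorem 4.3 shows that, when $\alpha\to1$ fast enough, it estimates $\lambda(x,y)$ at the rate $n^{-1/d}$ of the Free Disposal Hull (FDH).

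Later work combines several orders. Daouia, Florens and Simar (2010, 2012) extrapolate partial frontiers by extreme value methods. Liu, Yang and Zhang (2019) find an asymptotically optimal combination of a fixed number of extreme quantiles. These estimators work at one input level, where the task is essentially to estimate an endpoint (Woodroofe, 1972; Hall, 1982).

Methods that use all the coordinates of the sample can do better. For a boundary of smoothness $s$ the classical rate is $n^{-s/(s+d-1)}$ (Korostelev and Tsybakov, 1993; Härdle, Park and Tsybakov, 1995). For $s=2$ and convex $\Psi$, it is the rate of Data Envelopment Analysis, DEA (Kneip, Park and Simar, 1998).

This paper asks how far Theorem 4.3 of Daouia and Simar can be improved by any use of their scores at $K$ input levels. An analyst will look at the first scores before choosing the next level, and will want to evaluate the firms that seem most efficient. We therefore allow the levels to depend on the data. This is the main difficulty, since the analyst can steer the levels towards accidental clusters of nearly efficient firms. We bound the benefit of such steering up to a constant factor and obtain the exact rate for every $K$.

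Cattaneo, Titiunik and Yu (2025) prove a lower bound of a related kind, for regression estimators that see the covariates only through a distance. In active learning of boundaries (Castro and Nowak, 2008) each query produces a new observation, whereas here every query interrogates the same sample. We know of no earlier lower bound for partial frontiers evaluated at data-driven levels.

Section 2 states the result. Section 3 proves the lower bound, and Section 4 constructs estimators that attain it. Section 5 gives an illustration and Section 6 concludes. The Appendix contains the auxiliary proofs.

## 2 Probabilistic Formulation and Main Result

Choose units of measurement so that the unit of interest $(x_0,y_0)$ has all its coordinates equal to 1. Write $\lambda=\lambda(x_0,y_0)$ and $\mathcal B=[1/2,2]^p\times[1,3]^q$. For $r>0$, $C^r$ denotes the space of functions with bounded derivatives up to order $\lceil r\rceil-1$, those of that order being Hölder of exponent $r-\lceil r\rceil+1$.

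Fix $s>1$. The model consists of the laws that have a Lebesgue density, are concentrated on a closed free disposal set $\Psi$, and satisfy the following conditions.

**(A1)** $\Psi\cap\mathcal B=\{D\ge0\}$, where $\|D\|_{C^s(\mathcal B)}\le L$, $\partial D/\partial x^j\ge1/L$ and $\partial D/\partial y^j\le-1/L$ for all $j$. Moreover $\lambda\in[3/2,5/2]$.

**(A2)** On $\Psi\cap\mathcal B$ the density coincides with a function $f\ge1/L$ such that $\|f\|_{C^{s-1}(\mathcal B)}\le L$.

The constant $L$ is fixed and sufficiently large in terms of $(p,q,s)$. The constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $(p,q,s,L)$.

Together with $N_x$, the scores $\widehat\lambda_{\alpha,n}(x,y)$ for all $\alpha$ and $y$ give the number of firms with $X_i\le x$ and $Y_i\ge y$. They are therefore almost surely equivalent to the list
$$\mathcal L(x)=\{Y_i\mid X_i\le x\}.$$
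The output order-$m$ scores of Cazals, Florens and Simar (2002) are also functions of this list. The $Y_i$ are almost surely distinct, so a firm can be recognized from one list to another.

**Definition 2.1.** *A sequential procedure with $K$ levels runs in $K$ steps. At step $k$ it either names a level $x_k$, or designates a firm from an earlier list, whose input vector is then disclosed and taken as $x_k$. It then receives $\mathcal L(x_k)$. Its choices and its final estimate $\widehat\lambda$ are measurable functions of what it has received and of an independent random seed.*

*The procedure has a fixed design if all the levels are named and depend on the seed only.*

Let $R_{\rm seq}(n,K)$ be the infimum of the $\delta$ for which some sequential procedure satisfies $\mathrm{Prob}(|\widehat\lambda-\lambda|>\delta)\le1/4$ throughout the model. Define $R_{\rm fix}(n,K)$ in the same way for fixed designs. Put
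$$K_*=n^{\frac{s-1}{s+d-1}},\qquad \Lambda=\begin{cases}1&\text{if }p\ge2,\\ \log(e+K_*/K)&\text{if }p=1,\end{cases}$$
$$\rho_0=n^{-\frac s{s+d-1}},\qquad\rho_1=(nK\Lambda)^{-\frac s{2s+d-2}},\qquad\rho_2=(nK^{2p})^{-\frac s{(p+1)s+q-1}}.$$

**Theorem 2.1.** *Let $p,q\ge1$ and $s>1$. In the model above, uniformly in $n,K\ge1$,*
$$R_{\rm seq}(n,K)\asymp\rho_0\vee(\rho_1\wedge\rho_2).$$
*For comparison, $R_{\rm fix}(n,K)\asymp\rho_0\vee\rho_1$. If $s\ge2$, both statements remain true when $\Psi$ is required to be convex.*

The proof also shows that $\rho_0$ is the minimax rate when the whole sample is available. To compare the three terms, let $K_1=\log n$ if $p=1$, and otherwise
$$K_1=n^{\frac{(p-1)(s-1)}{(3p-1)s+2p(d-2)-q+1}}.$$

**Corollary 2.1.** *Let $K=K(n)$ and $n\to\infty$.*

1. *$R_{\rm seq}/R_{\rm fix}\to0$ if and only if $K/K_1\to\infty$ and $K/K_*\to0$.*
2. *$R_{\rm seq}/\rho_0$ stays bounded if and only if $\liminf K/\sqrt{K_*}>0$. For $R_{\rm fix}$ the condition is $\liminf K/K_*>0$.*

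**Proof:** The ratios $\rho_1/\rho_0$ and $\rho_2/\rho_0$ are positive powers of $K_*/(K\Lambda)$ and $K_*/K^2$ respectively. The ratio $\rho_2/\rho_1$ is a positive power of $K_1/K$ if $p\ge2$, and of $\Lambda/K$ if $p=1$. In the latter case, $\Lambda/K\to0$ if and only if $K/\log n\to\infty$. □

## 3 Lower Bound for Sequentially Chosen Levels

### 3.1 Two technologies

We use Le Cam's two-point method. Introduce the coordinates $z=(\xi,\zeta)$ and the function $D_0$ by
$$\xi^j=\frac{\sqrt{x^j}-1}p,\qquad\zeta^j=\frac{(y^j/2)^2-1}q,\qquad D_0=\sum_j\xi^j-\sum_j\zeta^j.$$
Let $\Psi_0=\{D_0\ge0\}$, and let $P_0$ be the law under which $z$ is uniform on $\Psi_0\cap\{x\le2x_0\}$. For large $L$, $P_0$ satisfies the bounds in (A1) and (A2) strictly, with $\lambda=2$.

Let $\rho\le1$ be the rate to be proved, and put $h=c_1\rho^{1/s}$ and $\delta=c_2\rho$. The small constant $c_1$ is chosen first and $c_2$ last. Take a smooth $\varphi:\mathbb R^d\to[0,1]$ supported in $(-1,1)^d$ and equal to 1 on $[-1/2,1/2]^d$. Define
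$$\Psi_1=\{D_0-\delta\varphi(z/h)\ge0\},\qquad A=\Psi_0\setminus\Psi_1,\qquad P_1=P_0(\,\cdot\mid A^c).$$

The perturbation is supported inside $\mathcal B$ and has $C^s$ norm at most $Cc_2c_1^{-s}$. Also
$$\pi:=P_0(A)\le C\delta h^{d-1}.\tag{3.1}$$
So $P_1$ belongs to the model when $c_2$ is small. Its efficiency is $2\sqrt{1-\delta}\le2-\delta$. As a function of $(x,y)$, $D_0$ is concave, with a negative definite Hessian on $\mathcal B$. Hence both technologies are convex if $s\ge2$.

It suffices to show that the laws under $P_0$ and $P_1$ of what the procedure receives are at total variation distance $\mathrm{TV}<1/2$. No estimator can then be within $\delta/3$ of the truth with probability $3/4$ under both laws. If $\rho=\rho_0$, this holds even for the whole sample, because $n\pi\le Cc_2$. From now on $\rho>\rho_0$.

### 3.2 Reduction to posterior probabilities

We give the procedure extra information. Let $\Gamma_k^j$ consist of $h$ and the $\xi^j$-coordinates of $x_1,\dots,x_k$. The *record* at time $k=0,\dots,K$ contains:

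- the seed and all the outputs;
- the input vectors disclosed so far;
- the indicators $\mathbb 1(\xi_i^j\le a)$ for all $i$, all $j$ and all $a\in\Gamma_k^j$.

The *cell* $\mathcal C_k(z)$ is the set of points with the same outputs and the same indicators as $z$.

Each step reveals, for each firm, a function of that firm's own data, and this function is determined by the past. By induction, the firms are independent given the record. Under $P_0$, an undesignated firm has conditional law $P_0(\cdot\mid\mathcal C)$, where $\mathcal C$ is its cell. Cells of zero $\xi$-volume almost surely never occur, and we ignore them. This product structure is standard for interactive protocols; see Braverman et al. (2016).

Let $\eta_{i,k}$ be the conditional $P_0$-probability that firm $i$ lies in $A$, given the record at time $k$. Write $\eta_i=\eta_{i,K}$.

**Lemma 3.1.** *With $\gamma=E_0\sum_i\eta_i^2$, we have $\mathrm{TV}\le\sqrt\gamma+4\gamma$.*

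**Proof:** The likelihood ratio of the final record is $\mathrm{LR}=\prod_i(1-\eta_i)/(1-\pi)^n$. The martingales $(\eta_{i,k})_k$ have mean $\pi$. Treat a designation and the level that follows it as separate steps. Their increments are then conditionally independent across $i$, so the $\eta_i$ are uncorrelated. Thus $S=\sum_i(\eta_i-\pi)$ satisfies $E_0S^2\le\gamma$.

If all $\eta_i\le1/2$, then $-\log\mathrm{LR}\le S+\sum\eta_i^2$. Otherwise $4\sum\eta_i^2\ge1$. In both cases $(1-\mathrm{LR})_+\le|S|+4\sum\eta_i^2$, and we take expectations. □

A cell $\mathcal C$ that meets $A$ has an upper corner $b$, with $b^j\in\Gamma_k^j$ and $b^j\le h$. Define
$$u(\mathcal C)=\sum_jb^j-\sum_j\zeta^j\in[0,dh],\qquad\tau(\mathcal C)=1\vee\frac{u(\mathcal C)}{p\delta}.$$
For the other cells put $\tau=1$. Let $\eta(\mathcal C)=P_0(A\mid\mathcal C)$. Then
$$\tau(\mathcal C)\,\eta(\mathcal C)\le1.\tag{3.2}$$
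To see this, suppose $u>p\delta$. Given $\mathcal C$, the vector $\xi$ is uniform on a convex set containing $b$. The homothety with centre $b$ and ratio $1-\delta/u$ maps this set into its part where $D_0\ge\delta$, which misses $A$. Hence $\eta\le1-(1-\delta/u)^p\le p\delta/u$.

For $\omega\in A$ write $\tau_k(\omega)=\tau(\mathcal C_k(\omega))$. This is nonincreasing in $k$. Let $\bar\ell$ be the least integer with $2^{\bar\ell}>dh/(p\delta)$. Then $\tau_k<2^{\bar\ell}$, and by (3.1) we have $2^{\bar\ell}\pi\le Ch^d\le1$ when $c_1$ is small.

### 3.3 A representation of the record

We now generate the record in another way. Each firm receives a location in $A$ and an independent mark. A mark below 1 plays the role of membership of $A$. A firm with a larger mark imitates a member of $A$ until the levels come close to its location. The construction is a splitting in the spirit of Nummelin (1978).

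**Lemma 3.2.** *Let $\omega_i\sim P_0(\cdot\mid A)$ and $U_i\sim\mathrm{Unif}[0,1/\pi]$ be all independent. Using independent auxiliary variables, one can generate a record that has the same law as under $P_0$ and the following properties.*

1. *The sets $\Gamma_k^j$ are functions of the locations, the auxiliary variables, and the indicators $\mathbb 1(U_i\le\tau_{k'}(\omega_i))$ with $k'<k$.*
2. *If firm $i$ is undesignated at time $k$, the event $\{U_i\le1\}$ has probability $\eta_{i,k}$ given the record at that time. On this event its recorded cell is $\mathcal C_k(\omega_i)$.*

**Proof:** The seed is one of the auxiliary variables. Start at time $-1$, with the whole space as the only cell and $\tau=1/\pi$. Call firm $i$ *attached* at time $k$ if $U_i\le\tau_k(\omega_i)$.

Suppose the sets $\Gamma_k^j$ have been chosen. Consider an undesignated firm with current cell $\mathcal C$, and let $Q$ be the law of the next cell $\mathcal C'$ under $P_0(\cdot\mid\mathcal C)$. If the firm is attached at time $k$, record $\mathcal C_k(\omega_i)$. Otherwise draw its cell from the law proportional to
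$$\{1-\tau(\mathcal C')\eta(\mathcal C')\}\,Q(d\mathcal C'),\tag{3.3}$$
which is nonnegative by (3.2). When a firm is designated, draw its position afresh from $P_0(\cdot\mid\mathcal C)$ and use that position from then on. Property 1 is clear.

We claim that, given the record, the firms are independent, and that an undesignated firm with cell $\mathcal C$ satisfies
$$\mathrm{Prob}(\text{attached},\ \omega_i\in d\omega,\ U_i\in du)=\mathbb 1_A(\omega)\,P_0(d\omega\mid\mathcal C)\,\mathbb 1(0\le u\le\tau(\mathcal C))\,du.\tag{3.4}$$
Independence persists because each firm's entry depends only on the past record and on that firm's own variables.

Equation (3.4) holds at time $-1$. Suppose it holds at time $k-1$. Since $\tau_k\le\tau_{k-1}$, the probability of remaining attached, with new cell in $d\mathcal C'$, location in $d\omega$ and mark in $du$, is
$$Q(d\mathcal C')\,\mathbb 1_A(\omega)\,P_0(d\omega\mid\mathcal C')\,\mathbb 1(0\le u\le\tau(\mathcal C'))\,du.$$
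Its marginal in $\mathcal C'$ is $\tau(\mathcal C')\eta(\mathcal C')Q(d\mathcal C')$. The probability of not being attached is therefore exactly the mass of (3.3). So the recorded cell has law $Q$, as it does under $P_0$, and (3.4) holds at time $k$.

Since $\tau\ge1$, a firm with $U_i\le1$ is always attached. Property 2 follows from (3.4). □

### 3.4 Counting the firms that the levels can approach

Put $t_\ell=p\delta2^\ell$ for $0\le\ell\le\bar\ell$. The intervals $(it_\ell,(i+1)t_\ell]$, $i\in\mathbb Z$, are said to have *scale* $\ell$. Such an interval is *active* in coordinate $j$ at time $k$ if it meets $[a-t_\ell,a]$ for some $a\in\Gamma_k^j$. At most $2K+2$ intervals are active for each scale and coordinate, and the parent of an active interval is active.

Let $T_\ell(k)$ be the set of points whose $p$ input coordinates all lie in active intervals of scale $\ell$, and let $T_\ell=T_\ell(K)$. At a point of $A$ we have $u=\sum_j(b^j-\xi^j)+D_0$, with every term nonnegative. Therefore
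$$\tau_k(\omega)<2^\ell\quad\Longrightarrow\quad\omega\in T_\ell(k).\tag{3.5}$$
Define
$$\mu_\ell=E\,\#\{i\mid\omega_i\in T_\ell,\ U_i\le2^\ell\},\qquad\nu(t)=n\,t\,h^{q-1}(Kt\wedge h)^p.$$

For a fixed $\xi$, the section of $A$ has volume at most $C\delta h^{q-1}$. So any nonrandom set $T$ of the same form as $T_\ell$ satisfies
$$P_0(A\cap T)\le C\delta h^{q-1}(Kt_\ell\wedge h)^p.\tag{3.6}$$
For a fixed design this gives $\mu_\ell\le C\nu(t_\ell)$.

For a sequential design, a union bound over all possible $T_\ell$ would add $K$ times a logarithm. The next lemma, which is the central step, shows that the addition is only of order $K$. The proof chains an information bound across scales, a general idea also found in Asadi, Abbe and Verdú (2018). Here it rests on describing fine intervals relative to the order in which coarse intervals became active.

**Lemma 3.3.** *For every sequential procedure and every $0\le r\le\bar\ell$,*
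$$E\,\#\{i\mid\omega_i\in T_r,\ U_i\le1\}=2^{-r}\mu_r\qquad\text{and}\qquad\mu_r\le C\{\nu(t_r)+K\}.$$

**Proof:** *Opening the marks.* Fix a scale $\ell$. Condition on the locations, the auxiliary variables and all the $U_i\vee2^\ell$. The marks not exceeding $2^\ell$ are then independent and uniform on $[0,2^\ell]$. *Open* such a mark at the first time $k$ at which $\omega_i\in T_\ell(k)$.

By (3.5), the indicator in Lemma 3.2(1) equals 1 as long as the mark is unopened. Hence $T_\ell(k)$ is determined by the marks opened before time $k$. Given all that precedes, the marks opened at time $k$ are thus still independent and uniform on $[0,2^\ell]$. Taking $\ell=r$ proves the first assertion.

*Passing from one scale to the next.* For $r\le\ell\le\bar\ell$ put
$$M_\ell=\#\{i\mid\omega_i\in T_r,\ U_i\le2^\ell\},$$
so that $\mu_r=EM_r$. Let $\ell>r$. In each coordinate, number the active intervals of scale $\ell$ in their order of activation, breaking ties from left to right.

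An *address* specifies, for each coordinate, at most $2K+2$ elements of
$$\{1,\dots,2K+2\}\times\{1,\dots,2^{\ell-r}\}.$$
The pair $(a,a')$ refers to the $a'$-th subinterval of scale $r$ in the $a$-th active interval of scale $\ell$, if that interval exists. An address $\mathfrak a$ thus defines a random product set $T(\mathfrak a)\subset T_\ell$, and $T_r$ is always one of these sets. The number of addresses is at most
$$(e2^{\ell-r})^{p(2K+2)}\le e^{CK(\ell-r)}.$$

For a fixed address, whether $\omega_i\in T(\mathfrak a)$ is settled when $\omega_i$ enters $T_\ell(k)$, before its mark is opened. Let $\sigma_i=1$ if $U_i\le2^{\ell-1}$ and $\sigma_i=-1$ otherwise. At opening, these signs are independent and fair. Since $\cosh\theta\le e^{\theta^2/2}$, successive conditioning gives, for $\theta>0$,
$$E\exp\Big\{\sum_{i:\ \omega_i\in T(\mathfrak a),\ U_i\le2^\ell}(\theta\sigma_i-\theta^2/2)\Big\}\le1.$$
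We sum over the addresses, keep an address of $T_r$, and apply Jensen's inequality:
$$\theta\,E(2M_{\ell-1}-M_\ell)-\tfrac12\theta^2EM_\ell\le CK(\ell-r).$$
With $\theta=(\ell-r)^{-2}$ this becomes
$$EM_{\ell-1}\le\frac12\Big(1+\frac1{2(\ell-r)^2}\Big)EM_\ell+CK(\ell-r)^3.$$
Both $\prod_j(1+1/(2j^2))$ and $\sum_jj^32^{-j}$ converge. Iteration therefore yields
$$\mu_r\le C2^{r-\bar\ell}EM_{\bar\ell}+CK.\tag{3.7}$$

*The coarsest scale.* At most $2^{\bar\ell-r}+2$ intervals of scale $r$ meet $[-h,h]$. So $T_r\cap A$ belongs to a nonrandom family of at most $e^{CK(\bar\ell-r+1)}$ sets. For each of these, the corresponding count is binomial, with mean at most $C2^{\bar\ell-r}\nu(t_r)$ by (3.6).

A binomial variable $M$ satisfies $Ee^M\le e^{(e-1)EM}$. Summing over the family and using Jensen's inequality again gives
$$EM_{\bar\ell}\le C2^{\bar\ell-r}\nu(t_r)+CK(\bar\ell-r+1).$$
Substitution in (3.7) completes the proof. □

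### 3.5 Proof of the lower bounds in Theorem 2.1

Let $\eta_i'$ and $\tau_i'$ be the values of $\eta$ and $\tau$ on the recorded cell of firm $i$ just before it is designated, or at time $K$ if it never is. This time is a stopping time for the record. Lemma 3.2(2), (3.5) and Lemma 3.3 give
$$E\sum_i\eta_i'\,\mathbb 1(\tau_i'<2^\ell)\le2^{-\ell}\mu_\ell.\tag{3.8}$$

Fix $0\le\ell_0\le\bar\ell$. For a firm that is never designated, (3.2) gives
$$\eta_i^2\le\eta_i'\mathbb 1(\tau_i'<2^{\ell_0})+\sum_{\ell_0<\ell\le\bar\ell}2^{1-\ell}\eta_i'\mathbb 1(\tau_i'<2^\ell).$$
For a designated firm, $\eta_i\in\{0,1\}$. The conditional mean of $\eta_i^2$ at the moment of designation is
$$\eta_i'\le2^{-\ell_0}+\eta_i'\mathbb 1(\tau_i'<2^{\ell_0}).$$
There are at most $K$ such firms. By (3.8) and Lemma 3.3,
$$\gamma\le C2^{-\ell_0}\{K+\nu(t_{\ell_0})\}+C\Sigma,\qquad\Sigma=\sum_{\ell=1}^{\bar\ell}4^{-\ell}\nu(t_\ell).\tag{3.9}$$
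For a fixed design, no firm is designated and $\mu_\ell\le C\nu(t_\ell)$. Taking $\ell_0=0$ and recalling that $\tau_i'\ge1$, we get $\gamma\le C\Sigma$.

To bound $\Sigma$, split the sum at $t_\ell=h/K$. Both parts are geometric if $p\ge2$. If $p=1$, the terms with $t_\ell<h/K$ are all equal. Thus $\Sigma\le CnK\delta^2h^{d-2}$, with an additional factor $\log(e+h/(K\delta))$ if $p=1$. We have $\rho_0<\rho\le\rho_1$, and hence $h/\delta\le K_*/c_2$. It follows that
$$\Sigma\le Cc_2^2\log(e/c_2).$$
For small $c_2$, Lemma 3.1 gives the lower bound for fixed designs.

In the sequential case we also have $\rho\le\rho_2$, so
$$nK^{2p}\rho^{p+1+(q-1)/s}\le1<n\rho^{1+(d-1)/s}.$$
In particular $K^2<\rho^{1/s-1}=(c_2/c_1)h/\delta$. Take a large constant $C_*$ and choose $\ell_0$ with $C_*K\le2^{\ell_0}<2C_*K$. Then $\ell_0\le\bar\ell$ when $c_2$ is small, and
$$2^{-\ell_0}\nu(t_{\ell_0})\le CC_*^p\,nK^{2p}\delta^{p+1}h^{q-1}\le CC_*^pc_2^{p+1}.$$
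Now (3.9) reads
$$\gamma\le C/C_*+CC_*^pc_2^{p+1}+Cc_2^2\log(e/c_2).$$
Choose $C_*$ and then $c_2$ so that $\gamma\le1/25$. Lemma 3.1 gives $\mathrm{TV}<1/2$. □

## 4 Nonparametric Estimators

### 4.1 A grid of levels and a polynomial envelope

Write $W=Y^q$ and $V=(Y^j/Y^q)_{j<q}$, with $V$ absent if $q=1$. Put $g(x,v)=\lambda(x,(v,1))$, so that $\lambda=g(\mathbf 1)$, where $\mathbf 1$ is the vector of ones.

By (A1) and the implicit function theorem, $\|g\|_{C^s}\le C$ and $c\le\partial g/\partial x^j\le C$ on a fixed neighbourhood of $\mathbf 1$. Just below the graph of $g$, the density of $(X,V,W)$ is $f(x,wv,w)w^{q-1}$. This function is bounded below and bounded in $C^{s-1}$.

For a target rate $\rho$, now put $\delta=C_0\rho$ and $h=\delta^{1/s}$, with $C_0$ large. We may assume that $\delta$ is smaller than any required constant, since otherwise $\widehat\lambda=2$ has error $O(\delta)$. The procedures below return 2 whenever a step cannot be carried out within the budget.

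Let $G=\{1-jh/J\mid0\le j<J\}$. Use the $1+p(J-1)$ levels with one coordinate in $G$ and the others equal to 1. Keep only the firms with $X_i\le x_0$ and $V_i\in[1,1+h]^{q-1}$. For these, the lists determine the smallest node $\bar X_i\in G^p$ with $\bar X_i\ge X_i$. By free disposability, the *gap*
$$u_i=g(\bar X_i,V_i)-W_i$$
is nonnegative.

For a node $a$, let $S_{a,v}(u)$ be the density in $v$ of the event $\{X\le a,\ g(a,V)-W\le u\}$. Put $m=\lceil s\rceil$.

**Lemma 4.1.** *For small $u$, this event implies $a^j-X^j\le Cu$ for all $j$. In particular, there is $c_0>0$ such that, for $u\le c_0h/J$, it is the event that $\bar X=a$ and the gap is at most $u$. Moreover, uniformly in $(a,v)$,*
$$S_{a,v}(u)=\sum_{j=0}^{m-2}\beta_j(a,v)u^{p+1+j}+O(u^{p+s}),\qquad|\beta_j|\le C,\quad\beta_0\ge c.$$

Let $\mathcal D=G^p\times[1,1+h]^{q-1}$, and let $\|\cdot\|$ be the supremum norm on $\mathcal D$. Let $\mathcal G$ be the space of polynomials of degree less than $J\wedge m$ in each input and less than $m$ in each coordinate of $v$. Taylor expansion, followed by interpolation on $G$ if $J<m$, gives $g^*\in\mathcal G$ with $\|g^*-g\|\le C_1\delta$.

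Split $G$ into $J\wedge M$ runs of consecutive nodes whose sizes differ by at most one. Split $[1,1+h]$ into $M$ equal intervals. The products of these pieces are called *blocks*. Each block has measure at least $cJ^ph^{q-1}$, for counting measure times Lebesgue measure. We also allow $J=\infty$, meaning that $G=[1-h,1]$ is split into $M$ equal intervals.

The next lemma is a version of the polynomial envelope of Hall, Park and Stern (1998). Consider points $(w_i,W_i)\in\mathcal D\times\mathbb R$ with $W_i\le g(w_i)$, and let $\varepsilon\ge\delta$. Call $\phi\in\mathcal G$ *$\varepsilon$-admissible* if

- $W_i\le\phi(w_i)+C_1\varepsilon$ for all $i$, and
- every block contains a point with $W_i\ge\phi(w_i)-(C_1+1)\varepsilon$.

**Lemma 4.2.** *The constant $M$ can be chosen, independently of $J$, so that the following hold.*

1. *For each $\phi\in\mathcal G$, there is a block throughout which $\phi\ge\|\phi\|/2$, or throughout which $\phi\le-\|\phi\|/2$.*
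2. *If every block contains a point with $g(w_i)-W_i\le\varepsilon$, then $g^*$ is $\varepsilon$-admissible, and every $\varepsilon$-admissible $\phi$ satisfies $\|\phi-g\|\le C_2\varepsilon$, where $C_2=5C_1+2$.*

Both lemmas are proved in the Appendix, as is the following result. Its estimator averages over the many firms with small gaps.

**Theorem 4.1.** *A procedure with a fixed design attains the rate $\rho_0\vee\rho_1$.*

### 4.2 Screening and bisection

The second estimator uses the grid only to find about $K$ promising firms. It then locates their inputs by bisection, discarding firms as the precision improves. This way of spending a budget is known as successive halving (Karnin, Koren and Somekh, 2013).

**Theorem 4.2.** *A sequential procedure that never designates a firm attains the rate $\rho_0\vee\rho_2$.*

**Proof:** Replacing $K$ by $K\wedge\lfloor\sqrt{K_*}\rfloor$ changes $\rho_0\vee\rho_2$ by a bounded factor. So assume $K^2\le K_*$ and take $\rho=\rho_2\ge\rho_0$. We may also assume that $K$ exceeds a large constant $K_0$. Indeed, for bounded $K$ we have $\rho_1\le C\rho_2$, and Theorem 4.1 applies.

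Let $J$ be the largest multiple of $M$ not exceeding $K/(2p)$. The grid uses at most $K/2$ levels. Define $t$ by
$$nJ^ph^{q-1}t^{p+1}=c_3K.\tag{4.1}$$
The constants are chosen in the order $c_3,C_0,K_0$. Since $nh^d\ge K_*\ge K^2$, we have $(Jt/h)^{p+1}\le c_3$. From the definition of $\rho_2$,
$$(K\delta/t)^{p+1}\asymp C_0^{p+1+(q-1)/s}/c_3,\tag{4.2}$$
with implied constants free of $c_3$ and $C_0$. In particular $\delta\le t$ when $K_0$ is large.

*Anchors.* Call $g(X_i,V_i)-W_i$ the *depth* of firm $i$. An *anchor* is a firm with gap at most $t$ and depth at most $\delta$. Any firm whose inputs lie within $ct$ below a node and whose depth is at most $\delta/2$ is an anchor. The expected number of anchors in a block is therefore at least
$$c\,nJ^ph^{q-1}t^p\delta=c\,c_3K\delta/t.$$
By (4.2), for large $C_0$ every block contains an anchor with probability at least $0.9$. We work on this event.

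*Screening.* Choose a $t$-admissible $\phi_0$ for the points $((\bar X_i,V_i),W_i)$, and retain
$$F_0=\{i\mid W_i\ge\phi_0(\bar X_i,V_i)-(C_2+1)t\}.$$
By Lemma 4.2, $F_0$ contains all the anchors, and its members have gap at most $(2C_2+1)t$. By Lemma 4.1, each of them has its inputs in a known cube of side $C_3t$ with upper corner $\bar X_i$.

For small $c_3$ we have $C_3t<h/J$. Since $M$ divides $J$, each cube lies in the input part of the block for $J=\infty$ that corresponds to its grid block. From here on we use the polynomials and blocks for $J=\infty$.

*Bisection.* For $\ell=1,\dots,\lfloor\log_2(t/\delta)\rfloor$, halve every side of the cube of each firm in $F_{\ell-1}$. This takes $p$ levels per firm: set one coordinate to the midpoint and the others to 1, and look for $Y_i$ in the list.

Let $b_i$ be the new upper corner. There is a constant $C_4\ge1$ such that
$$0\le g(b_i,V_i)-g(X_i,V_i)\le(C_4-1)2^{-\ell}t.$$
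So every anchor satisfies $g(b_i,V_i)-W_i\le\varepsilon_\ell:=C_42^{-\ell}t$. Choose an $\varepsilon_\ell$-admissible $\phi_\ell$ for the points $((b_i,V_i),W_i)$, $i\in F_{\ell-1}$, and retain
$$F_\ell=\{i\in F_{\ell-1}\mid W_i\ge\phi_\ell(b_i,V_i)-(C_2+1)\varepsilon_\ell\}.$$
By induction and Lemma 4.2, $\|\phi_\ell-g\|\le C_2\varepsilon_\ell$, all the anchors survive, and the members of $F_\ell$ have depth at most $C2^{-\ell}t$. The value at $\mathbf 1$ of the last polynomial is within $2C_2C_4\delta$ of $\lambda$.

*Budget.* The set $F_\ell$ is contained in the set of firms with gap at most $Ct$ and depth at most $C2^{-\ell}t$. By Lemma 4.1 and (4.1), the latter has expected size at most $Cc_3K2^{-\ell}$. The number $p\sum_\ell|F_\ell|$, which bounds the number of bisection levels, is thus dominated on our event by a variable of mean at most $Cc_3K$.

For small $c_3$, Markov's inequality shows that this variable is at most $K/2$ with probability at least $0.9$. The procedure therefore succeeds with probability at least $0.8$. □

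Using the better of the two procedures proves the upper bound in Theorem 2.1. If firms may be designated, the bisection can be replaced by designating all the members of $F_0$ and fitting one $\delta$-admissible polynomial. Two rounds then attain the same rate as unlimited adaptation.

## 5 An Illustration

Take two inputs and two outputs, as in the simulated example of Daouia and Simar (2004), and a convex technology with $s=2$. Their Theorem 4.3 gives the rate $n^{-1/4}$, while DEA has the rate $n^{-2/5}$. Theorem 2.1 gives the following optimal rates.

| Number of levels | Sequential choice | Fixed design |
|---|---|---|
| $1\le K\le n^{1/17}$ | $(nK)^{-1/3}$ | $(nK)^{-1/3}$ |
| $n^{1/17}\le K\le n^{1/10}$ | $(nK^4)^{-2/7}$ | $(nK)^{-1/3}$ |
| $n^{1/10}\le K\le n^{1/5}$ | $n^{-2/5}$ | $(nK)^{-1/3}$ |
| $K\ge n^{1/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |

The scores at the unit's own input level are enough to improve $n^{-1/4}$ to $n^{-1/3}$. No use of the scores at a bounded number of levels or firms, however these are selected, does better uniformly over the model.

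## 6 Conclusions

Under (A1) and (A2), two ways of using the multivariate quantile scores are enough for an optimal rate. One averages over the firms near the nodes of a grid. The other screens for a few nearly efficient firms and locates them precisely. No sequential rule improves on the better of the two by more than a constant factor in the worst case.

The results concern one unit, the output orientation and samples without outliers. The procedures are tuned with knowledge of $s$ and $L$. We have not treated sharp constants, adaptation to unknown smoothness, or sequential designs for contaminated samples.

## Appendix: Proofs

**Proof of Lemma 4.1:** Let $e_j$ be the $j$-th unit vector. Suppose $X\le a$ and $X^j<a^j-Cu$. For large $C$, free disposability gives $W\le g(a-Cue_j,V)<g(a,V)-u$. This proves the first two assertions.

For the expansion, change variables to $\chi=(a-x,\ w-g(a,v)+u)\in\mathbb R_+^{p+1}$. The region of integration becomes $\{\Phi(\chi)\le u\}$, where
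$$\Phi(\chi)=\chi^{p+1}+g(a,v)-g(a-(\chi^1,\dots,\chi^p),v).$$
The function $\Phi$ is bounded in $C^s$, vanishes at 0, and has all its first derivatives in $[c,C]$. Hence $S_{a,v}(u)\asymp u^{p+1}$.

Write $\chi=r\vartheta$, with $\vartheta$ in the unit simplex. The region is $r\le r_\vartheta(u)$, where $r_\vartheta$ is the inverse of $r\mapsto\Phi(r\vartheta)$. Uniformly in $\vartheta$, $r_\vartheta(u)$ is a polynomial without constant term plus $O(u^s)$. On the region, the density is a polynomial in $(r,u)$ plus $O(u^{s-1})$. All coefficients are bounded.

Integrating against $r^p\,dr\,d\vartheta$ gives a polynomial divisible by $u^{p+1}$, plus $O(u^{p+s})$. Terms of degree at least $p+m$ go into the remainder. Finally, $\beta_0\ge c$ follows from $S_{a,v}(u)\asymp u^{p+1}$. □

**Proof of Lemma 4.2:** Rescale the window to the unit cube. The rescaled $G$ contains $J\wedge m$ nodes at mutual distances at least $1/(2m)$. By Lagrange interpolation in each variable, the coefficients and the gradient of any $\phi\in\mathcal G$ are bounded by $C\|\phi\|$, with $C$ independent of $J$.

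Blocks have sides at most $1/M$. For large $M$, the oscillation of $\phi$ on a block is at most $\|\phi\|/4$. This gives the first assertion.

Under the hypothesis of the second assertion, $g^*$ is admissible because $\|g^*-g\|\le C_1\varepsilon$. Let $\phi$ be admissible. Each block contains a point where $\phi-g^*\ge-(2C_1+1)\varepsilon$, namely the point given by the hypothesis. By the second admissibility condition, it also contains a point where $\phi-g^*\le(2C_1+1)\varepsilon$. The first assertion then gives $\|\phi-g^*\|\le(4C_1+2)\varepsilon$. □

**Proof of Theorem 4.1:** Take $\rho=\rho_0\vee\rho_1$ and $c_4=1\wedge\{c_0/(2C_2+1)\}$. Set
$$J=\lceil K/p\rceil\wedge\lfloor c_4h/\delta\rfloor,\qquad t=c_4h/J\ge\delta.$$
The grid uses at most $K$ levels. Let $\varepsilon=t$ if $p\ge2$ and $\varepsilon=\sqrt{\delta t}$ if $p=1$, and put
$$H=1+\lfloor\log_2(t/\varepsilon)\rfloor,\qquad N=nJ^ph^{q-1}\varepsilon^{p+1}.$$
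In both cases $N\ge c\,n\delta h^{d-1}\ge cC_0$. By Lemma 4.1, for large $C_0$ every block contains a firm with gap at most $\varepsilon$, with probability at least $0.9$. On this event, Lemma 4.2(2) applies to the points $((\bar X_i,V_i),W_i)$.

*The estimator.* Choose a smooth $\psi$ supported in $[C_2,C_2+1]$ such that
$$\int\psi(w)w^j\,dw=\mathbb 1(j=p-1),\qquad0\le j\le p+m-2.$$
This is possible because monomials are linearly independent on an interval. For each block $Q$ put
$$Z_Q(\phi)=\sum_{i:\,(\bar X_i,V_i)\in Q}\ \sum_{l=0}^{H-1}2^{-l}\,\psi\Big(\frac{\phi(\bar X_i,V_i)-W_i}{2^l\varepsilon}\Big).$$
Let $\widehat\phi$ minimize $\max_Q|Z_Q|$ over the $\varepsilon$-admissible polynomials, which on our event form a nonempty compact set. Put $\widehat\lambda=\widehat\phi(\mathbf 1)$.

*The mean.* Let $\phi$ be nonrandom, with $\Delta=\phi-g$ and $\|\Delta\|\le C_2\varepsilon$. For $\varepsilon\le r\le t$, the function $u\mapsto\psi((u+\Delta)/r)$ is supported in $[0,(2C_2+1)r]\subset[0,c_0h/J]$. We apply Lemma 4.1, integrating its remainder by parts:
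$$\begin{aligned}\int\psi\Big(\frac{u+\Delta}r\Big)dS_{a,v}(u)&=r^p\sum_{j=0}^{m-2}(p+1+j)\binom{p+j}{p-1}\beta_j(-\Delta)^{j+1}+O(r^{p+s})\\&=-r^p\{p(p+1)\beta_0\Delta+O(\Delta^2+\delta)\}.\end{aligned}$$
The second line uses $r^s\le h^s=\delta$. Since $H=1$ unless $p=1$, it follows that
$$EZ_Q(\phi)=-nH\varepsilon^p\int_Q\{p(p+1)\beta_0\Delta+O(\Delta^2+\delta)\},$$
where the integral is for counting measure times Lebesgue measure.

In particular $\max_Q|EZ_Q(g^*)|\le CHN\delta/\varepsilon$. For general $\phi$, use Lemma 4.2(1) and the bound $\Delta^2\le C\varepsilon(\|\phi-g^*\|+\delta)$. For small $\delta$ we obtain
$$\max_Q|EZ_Q(\phi)|\ge\frac{HN}\varepsilon\big(c\|\phi-g^*\|-C\delta\big).\tag{A.1}$$

*The fluctuation.* Write $\phi=g^*+\varepsilon\sum_j\theta_jP_j$, where the $P_j$ are the monomials in the rescaled variables. By the proof of Lemma 4.2, the polynomials with $\|\phi-g\|\le C_2\varepsilon$ have $\theta$ in a fixed cube $\Theta$. The supremum of a smooth function on $\Theta$ is at most a constant times the sum of the $L^1$ norms of its derivatives of order at most one in each variable.

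Each such derivative of the contribution of firm $i$ is bounded by
$$C(1+u_i/\varepsilon)^{-1}\mathbb 1(u_i\le Ct).$$
By Lemma 4.1, a firm is kept and has gap at most $u$ with probability at most $CJ^ph^{q-1}u^{p+1}$. Summing over dyadic ranges of $u$ bounds the second moment of the last display by $CHN/n$. The firms are independent, so
$$E\max_Q\sup_\Theta|Z_Q-EZ_Q|\le C\sqrt{HN}.\tag{A.2}$$

*Conclusion.* By construction, $\max_Q|Z_Q(\widehat\phi)|\le\max_Q|Z_Q(g^*)|$. Together with (A.1), (A.2) and Markov's inequality, this gives, with probability at least $0.8$,
$$|\widehat\lambda-\lambda|\le C\delta+\frac{C\varepsilon}{\sqrt{HN}}\le C\delta+\frac C{\sqrt{HnJh^{d-2}}}.$$
If $J=\lfloor c_4h/\delta\rfloor$, the last term is $O(\delta)$ because $\delta\ge\rho_0$. If $J=\lceil K/p\rceil$, it is $O(\delta)$ because $\delta\ge\rho_1$, provided that $H\ge c\Lambda$.

This condition needs checking only when $p=1$ and $K\le K_*$. Put $\kappa=(s-1)/(2s+d-2)<1/2$. Since $(nK_*)^\kappa=K_*$, we have $\rho^{1/s-1}\ge K_*(K/K_*)^\kappa$. Hence $t/\delta\ge c(K_*/K)^{1/2}$, and $H\ge c\Lambda$ follows. □
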